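# Distributional Robust Kelly Strategy from Data: The Price of Unseen Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kelly gambler who trusts the empirical distribution of $N$ past rounds can be ruined by an outcome that has not yet occurred. The distributional robust Kelly strategy of Sun and Boyd guards against estimation error with an uncertainty set. We ask how much growth this protection costs under the true distribution, and show that the shape of the set determines the rate.

For Hellinger, reverse Kullback–Leibler and Neyman balls, the worst-case loss of growth has order $N^{-2/3}$, even if an oracle who knows the true distribution chooses the radius. We find the sharp dependence on the number of bets and the size of the returns, and an exact constant in nondegenerate markets.

For Wasserstein balls and ellipsoids the sharp order is $(\log N)/N$. A box of confidence intervals attains the optimal order $1/N$, although it lies between two Hellinger balls of comparable size that both lose at least order $N^{-1/2}$.

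## 1 Introduction

The Kelly bet [1] maximizes expected log growth under a known distribution. Sun and Boyd [2] replace that distribution by an uncertainty set, and derive convex programs for boxes, ellipsoids, divergence balls and Wasserstein balls. They propose tuning the set on out-of-sample growth. They also suggest that Wasserstein balls prepare better for black swans than divergence balls do, because absolute continuity is not required.

However, several of their divergence balls do allow mass on outcomes of nominal probability zero. This raises a quantitative question. *If each set is given its best radius, how much growth does the gambler lose because of outcomes she has not seen?*

**Gambling.** A market has $K$ outcomes and $n\ge2$ bets. Its return matrix $R\in[0,H]^{n\times K}$, with $H\ge2$, has columns $r_k$. The last bet is cash, which always returns $1$. An allocation $b$ in the simplex $S_n$ multiplies wealth by $w_k=r_k^Tb$ on outcome $k$. We always write $w=R^Tb$, $w'=R^Tb'$, and so on.

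**Regret.** For $\pi\in S_K$, with $0\log0=0$, let
$$G_\pi(b)=\sum_k\pi_k\log w_k,\qquad G^\star(\pi)=\max_bG_\pi(b),\qquad \Delta_\pi(b)=G^\star(\pi)-G_\pi(b).$$
We call $\Delta_\pi(b)$ the regret. A Kelly bet for $\pi$ is one with zero regret.

**Fair horse race.** Here $n=K+1$, and bet $k\le K$ pays $1/q_k$ on outcome $k$ and nothing otherwise, where $q\in S_K$ is positive. Every allocation has $\sum_kq_kw_k=1$, so
$$\Delta_\pi(b)=\mathrm{KL}\big(\pi\,\|\,(q_kw_k)_k\big).\tag{1}$$

**Distributional robust Kelly gambling from data.** Let $\hat\pi$ be the empirical distribution of $N\ge2$ independent draws from $\pi$. Outcome $k$ is *unseen* if $\hat\pi_k=0$. A *robust bet* for a set $\Pi$ maximizes $G_\Pi(b)=\inf_{p\in\Pi}G_p(b)$. For a family of balls $\Pi_\epsilon=\{p\in S_K\mid D(p,\hat\pi)\le\epsilon\}$, the *oracle regret* is
$$\Delta^{\rm or}=\inf\{\Delta_\pi(b)\mid b\text{ is a robust bet for }\Pi_\epsilon\text{ for some }\epsilon\ge0\}.$$
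The oracle sees both $\pi$ and the sample. A lower bound on $\Delta^{\rm or}$ therefore applies to every way of choosing the radius, including cross-validation and bi-level tuning.

**Related work on robust optimization from data.** Duchi and Namkoong [3] and Gotoh, Kim and Lim [4] relate divergence balls to variance penalties. The bias term in our Theorem 6 corresponds to the first-order expansion in [4]. Lam [5] shows that, under smoothness conditions, robustification cannot asymptotically improve on empirical optimization. Those conditions fail here, since the empirical optimizer can have infinite regret.

Van Parys, Mohajerin Esfahani and Kuhn [6] prove that the reverse KL ball is optimal for a different criterion, the control of out-of-sample disappointment. Bayraksan and Love [7] identify the divergences that can give mass to unseen outcomes.

**Related work on smoothing and Kelly gambling.** By (1), betting on a fair race is estimation in relative entropy. For fixed $K$, the minimax expected loss is $(1+o(1))(K-1)/(2N)$ [8]. Add-one smoothing attains this order; see [9, 10] for refined bounds and the role of the missing mass. Robust log-loss decisions are maximum entropy estimates [11], and have been studied as smoothing methods in [12, 13].

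In Kelly gambling, [14] observes that empirical distributions omit rare events, and [15] develops Wasserstein portfolios. To our knowledge, the oracle rates below, and the separation between uncertainty sets that they imply, are new.

**Contribution**

- We determine the worst-case expected regret of the families in Table 1. The upper bounds hold in every market and use no oracle. The three finite rates are sharp in fixed markets.
- For divergence balls we prove the sharp rate $(n\log H/N)^{2/3}$, for $H\ge4n$ and $N\ge Cn\log H$, with no dependence on $K$. We also find an exact leading constant.

| Uncertainty set | Worst-case expected regret |
|---|---|
| Box of confidence intervals | $1/N$, optimal among all data-driven rules |
| Wasserstein ball, ellipsoid | $(\log N)/N$, even with the oracle |
| Hellinger, reverse KL, Neyman ball | $N^{-2/3}$, even with the oracle |
| KL, Pearson ball | $\infty$, the familiar zero-frequency problem |

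**Table 1:** Rates for sets centered at the empirical distribution.

## 2 Regret rates for distributional robust Kelly strategy

We state the results for each set in turn. The proofs are in Sections 6 and 7.

**Box uncertainty set.** For $z\ge1$, let
$$\Pi^{\rm box}=\{p\in S_K\mid |p-\hat\pi|\le\rho\},\qquad \rho_k=z\sqrt{\hat\pi_k/N}+z^2/N.$$

**Theorem 1.** *In every market and for every $\pi$, any robust bet for $\Pi^{\rm box}$ satisfies*
$$\mathbf E\,\Delta_\pi(b)\le Cz^2K\log(KH)/N,$$
*where $C$ is an absolute constant.*

By (1) and [8], no rule based on the sample alone has a better order in $N$.

**Ellipsoidal and Wasserstein uncertainty sets.** Let $D(p,\hat\pi)$ be a fixed norm of $p-\hat\pi$, or the optimal transport cost for fixed costs with $c_{kk}=0$ and $c_{jk}>0$ for $j\ne k$. In both cases there are positive constants with
$$\kappa_1\|p-\hat\pi\|_1\le D(p,\hat\pi)\le\kappa_2\|p-\hat\pi\|_1.$$
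Put $\kappa=\kappa_2/\kappa_1$. For transport, we take $\kappa_1$ and $\kappa_2$ to be half the smallest and half the largest off-diagonal cost.

**Theorem 2.** *In every market and for every $\pi$, any robust bet for the radius $\epsilon=\kappa_1/N$ satisfies*
$$\mathbf E\,\Delta_\pi(b)\le C\kappa K\log(NH)/N,$$
*where $C$ is an absolute constant.*

For the lower bound, consider place betting on three horses. Outcome $k\in\{1,2,3\}$ means that horse $k$ finishes last, and outcome $0$ means that the bookmaker defaults. Bet $i\in\{1,2,3\}$ pays $0$ on outcomes $0$ and $i$, and pays $2$ otherwise. Bet $4$ is cash.

**Theorem 3.** *In this market, for every such transport cost and every strictly convex norm, there is $c>0$ such that for all large $N$,*
$$\sup_\pi\mathbf E\,\Delta^{\rm or}\ge c\,(\log N)/N.$$

This includes total variation balls and Wasserstein balls of every finite order.

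**Divergence based uncertainty set.** Let $f$ be convex and twice continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$, $f''(1)=1$ and $f(0)=f(0+)$. Define
$$a=\lim_{t\to\infty}\frac{f(t)}t\in(0,\infty],\qquad D_f(p,\hat\pi)=\sum_{\hat\pi_k>0}\hat\pi_kf(p_k/\hat\pi_k)+a\sum_{\hat\pi_k=0}p_k,$$
with $\infty\cdot0=0$. The Hellinger, reverse KL and Neyman divergences have $a=2$, $1$ and $1/2$. The KL and Pearson divergences have $a=\infty$.

For $\lambda>0$, a *$\lambda$-penalized bet* maximizes $\inf_p\{G_p(b)+\lambda D_f(p,\hat\pi)\}$. It is a robust bet for a radius determined by the sample (Section 6). We fix one maximizer for each $\hat\pi$ and $\lambda$. Put
$$\Lambda=\log(nH),\qquad \eta=(n\Lambda/N)^{1/3}.$$
In the next two theorems, the positive constants $c$, $C$ and $\eta_0$ depend only on $f$.

**Theorem 4.** *Suppose $a<\infty$ and $\eta\le\eta_0$. In every market and for every $\pi$, the penalized bet with $\lambda=\Lambda/\eta$ satisfies*
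$$\mathbf E\,\Delta_\pi(b)\le C\left(\frac{n\log(nH)}N\right)^{2/3}.$$

**Theorem 5.** *Let $n\ge4$ and $H\ge4n$. There is a fair horse race with $n$ bets and returns at most $H$ such that, whenever $\eta\le\eta_0$, some $\pi$ gives*
$$\Delta^{\rm or}\ge c\left(\frac{n\log(nH)}N\right)^{2/3}$$
*with probability at least $1/12$. If $a=\infty$, then $\Delta^{\rm or}=\infty$ on the same event.*

The exponent arises because one multiplier $\lambda$ controls two things. It distorts the bet on seen outcomes by about $1/\lambda$, at a cost of order $1/\lambda^2$. It also sets the wealth kept after an unseen outcome at about $e^{-a\lambda}$, at a cost of order $\lambda/N$ if that outcome has probability $1/N$.

## 3 Theoretical properties of divergence balls

**The exact price.** The same trade-off occurs in general markets. Fix a market, a distribution $\bar\pi$ with support $A$, and a Kelly bet $\bar b$ for $\bar\pi$ with support $I$. Assume the following nondegeneracy conditions:

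1. $\sum_{k\in A}\bar\pi_kR_{ik}/\bar w_k<1$ for every $i\notin I$.
2. The rows $(R_{ik})_{k\in A}$, $i\in I$, are linearly independent.

Let $Z=\{k\mid\bar w_k=0\}$ be the set of outcomes that ruin $\bar b$. Let $P$ be the orthogonal projection in $L^2(\bar\pi)$ onto
$$\mathcal T=\{(r_k^Td/\bar w_k)_{k\in A}\mid \mathbf 1^Td=0,\ d_i=0\text{ for }i\notin I\},$$
and put $\sigma=\|P\log\bar w\|$. In a fair race, $\sigma$ is the standard deviation of the log growth.

**Theorem 6.** *Suppose $a<\infty$ and $\sigma>0$. Fix $t>0$ and $\xi\in S_K$ with $\xi(A)=0$ and $\xi(Z)>0$. Let $\pi=(1-t/N)\bar\pi+(t/N)\xi$ and $M=\pi(Z)$. Condition on all $N$ draws lying in $A$, an event whose probability tends to $e^{-t}$. Then*
$$\frac{\Delta^{\rm or}}{(a\sigma M)^{2/3}}\longrightarrow\frac32\quad\text{in probability.}$$

**Nested confidence sets.** Write $\Pi^{\rm Hel}_\epsilon$ for the ball with $f(t)=2(\sqrt t-1)^2$.

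**Theorem 7.** *For every $z\ge1$,*
$$\Pi^{\rm Hel}_{z^2/(2N)}\subseteq\Pi^{\rm box}\subseteq\Pi^{\rm Hel}_{8Kz^2/N},$$
*and all three sets contain $\pi$ with probability at least $1-4K/z^2$. Fix $z$ and a race from Theorem 5. For large $N$, both Hellinger balls have worst-case expected regret at least $cN^{-1/2}$, while that of the box is $O(1/N)$.*

**The long run.** Suppose the bet in round $N+1$ is computed from the first $N$ outcomes. If $W_T$ is the wealth after $T$ rounds and $W_0=1$, the *shortfall* is $TG^\star(\pi)-\mathbf E\log W_T$.

**Theorem 8.** *Fix $f$ and a race from Theorem 5. For every large $T$ there is $\pi$ such that using robust bets for $f$-divergence balls in the second half of play, with any radii, gives shortfall at least $cT^{1/3}$. In every fixed market, the rules of Theorems 4 and 1, holding cash until they apply, have shortfalls $O(T^{1/3})$ and $O(\log T)$, uniformly in $\pi$.*

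The box thus has the same order in $T$ as Cover's universal portfolio [16].

## 4 Numerical example

Take a fair race with $q=(0.4,0.1,0.5)$. Suppose $\hat\pi=(\frac12,\frac12,0)$, while in truth horse 3 wins with probability $1/N$ and the other two are equally likely. Then $\sigma=\log2$, and the proof of Theorem 6 gives the first three rows of Table 2.

For the box with $z=1$, the least favorable distribution is $(\frac12+\rho_1-\frac1N,\ \frac12-\rho_1,\ \frac1N)$. By (1), its regret is asymptotic to $2\rho_1^2$.

| Set | Regret | Log wealth factor if horse 3 wins |
|---|---|---|
| Hellinger, best radius | $1.86\,N^{-2/3}$ | $-1.24\,N^{1/3}$ |
| Reverse KL, best radius | $1.17\,N^{-2/3}$ | $-0.78\,N^{1/3}$ |
| Neyman, best radius | $0.74\,N^{-2/3}$ | $-0.49\,N^{1/3}$ |
| Box, $z=1$ | $N^{-1}$ | $-\log N$ |

**Table 2:** Leading terms as $N\to\infty$, evaluated from the formulas.

The box gives both faster growth and better protection.

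## 5 Discussion about the choice of uncertainty set

**Coverage and tightness.** Theorem 7 shows that these two properties do not determine the quality of the bet. A ball gives the adversary a single budget, and he may spend almost none of it on a given unseen outcome. A box gives each outcome its own allowance.

**Scope.** The lower bounds concern tuning the radius. Changing the center can remove the problem, as add-one smoothing shows, and so can adapting the shape to the data, as the box does. The lower bounds use zero returns and distributions that depend on $N$. We do not claim that the dependence on $K$ in Theorems 1 and 2 is sharp, and we do not treat the mean–covariance sets of [2].

## 6 Supplementary Material: Preliminary lemmas

If $b$ is a Kelly bet for $p$, the first-order condition is
$$\sum_{k:\,p_k>0}p_kw_k'/w_k\le1\quad\text{for every }b'.\tag{2}$$
Equality holds for $b'=e_i$ whenever $b_i>0$. Taking $b'$ to be cash gives
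$$\sum_{k:\,p_k>0}p_k/w_k\le1,\qquad\text{so } p_k\le w_k.\tag{3}$$

The first lemma is the usual saddle point statement; compare [11].

**Lemma 1.** *Let $J:S_K\to[0,\infty]$ be convex and lower semicontinuous, with $J(\hat\pi)=0$. Then $\Psi(b)=\inf_{p\in\operatorname{dom}J}\{G_p(b)+J(p)\}$ has a maximizer. For each maximizer $b$, the infimum is attained at some $p$ for which $b$ is a Kelly bet. If $\operatorname{dom}J$ contains a positive vector, then $w>0$.*

*Proof.* Requiring $b_n\ge\delta$ lowers $G^\star$ by at most $-\log(1-\delta)$ and makes it continuous. Hence $G^\star$ is continuous, and $G^\star+J$ has a minimizer $p$. Apply the minimax theorem on $\{b_n\ge\delta\}$ and let $\delta\to0$. This gives $\sup\Psi\ge G^\star(p)+J(p)$.

The supremum is attained by upper semicontinuity. At a maximizer,
$$G^\star(p)+J(p)\le\Psi(b)\le G_p(b)+J(p)\le G^\star(p)+J(p),$$
so equality holds throughout. The last claim follows because $\Psi(b)$ is finite. □

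Below, $p$ denotes this *least favorable* distribution, with $J$ equal to the indicator of $\Pi$ or to $\lambda D_f$. For a penalized bet, $p$ also minimizes the growth of $b$ over the ball of radius $D_f(p,\hat\pi)$. So $(b,p)$ is a saddle point for that ball, and $b$ is a robust bet for it.

**Optimality conditions for divergences.** Let $a<\infty$. Write $\ell_k=p_k/\hat\pi_k$ for seen outcomes, and let $\nu$ be the mass that $p$ gives to unseen outcomes. Put $\phi_k=f'(\ell_k)\le a$ for seen $k$, and $\phi_k=a$ for unseen $k$. For a penalized bet there is a multiplier $\gamma$ with
$$\log w_k+\lambda\phi_k\ge\gamma,\quad\text{with equality if }p_k>0.\tag{4}$$
By Slater's condition, (4) also holds for a robust bet of any radius $\epsilon>0$, with some $\lambda\ge0$. (Read $\lambda\phi_k=0$ if $\lambda=0$.) From (3) and (4),
$$\nu\le e^{\gamma-a\lambda},\qquad w_k\ge e^{\gamma-a\lambda}\ \text{ for all }k.\tag{5}$$
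Fix $\delta_0\in(0,1/10]$ such that $\frac12\le f''\le2$ and $|f'|\le a/2$ on $[1-\delta_0,1+\delta_0]$.

**Lemma 2.** *There are $C_0$ and $C$, depending only on $f$, such that for $\lambda\ge C_0\log(NH)$ the penalized bet satisfies*
$$\nu\le N^{-3},\qquad \max_k|\ell_k-1|\le\delta_0,\qquad \max_k\log(H/w_k)\le C\lambda,$$
$$\sum_k\hat\pi_k(\ell_k-1)^2+\Delta_{\hat\pi}(b)\le C(\log H)^2/\lambda^2.$$

*Proof.* Since $\sum\hat\pi_k\ell_k=1-\nu$, some seen outcome has $\ell_k\le1$, and (4) gives $\gamma\le\log H$. For large $C_0$, (5) then gives
$$\nu\le e^{-a\lambda/2}\le\min\{N^{-3},\lambda^{-2},\delta_0\}.$$
Some seen outcome also has $\ell_k\ge1-\nu$. For this outcome $w_k\ge p_k\ge1/(2N)$ and $f'(\ell_k)\ge-2\nu$. Hence $\gamma\ge-\log(2N)-2$, and the bound on $w$ follows from (5).

Every seen outcome has $\lambda f'(\ell_k)\ge\gamma-\log H$. If $\ell_k\ge1$, then $w_k\ge1/N$, so $\lambda f'(\ell_k)\le\log(NH)$. Thus $|f'(\ell_k)|\le C/C_0$, which forces $|\ell_k-1|\le\delta_0$ for large $C_0$.

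Now (4) gives $|\ell_j-\ell_k|\le2|\log w_j-\log w_k|/\lambda$. Also $\log^2w_k\le\log^2H+1/w_k$, and $\sum\hat\pi_k/w_k\le2$ by (3). Therefore
$$\sum\hat\pi_k(\ell_k-1)^2=\operatorname{Var}_{\hat\pi}\ell+\nu^2\le4(\log^2H+2)/\lambda^2+\nu^2.$$
Finally, (2) and Jensen's inequality give $\sum\hat\pi_k\log(\ell_kw'_k/w_k)\le0$ for every $b'$. So
$$\Delta_{\hat\pi}(b)\le-\sum\hat\pi_k\log\ell_k\le\nu+\sum\hat\pi_k(\ell_k-1)^2.\qquad\square$$

The next lemma is a truncated form of the bound $\Delta_\pi(b)\le\mathrm{KL}(\pi\|p)$ of Barron and Cover [17]. Underestimated outcomes are treated separately, as in [9].

**Lemma 3.** *Let $b$ be a Kelly bet for $p$, with $w>0$. Put $L_k=\min\{\log(H/w_k),\log_+(\pi_k/p_k)\}$, with $L_k=0$ if $\pi_k=0$. Then*
$$\Delta_\pi(b)\le9\sum_k(1+L_k)(\sqrt{\pi_k}-\sqrt{p_k})^2.$$

*Proof.* Let $b'$ be a Kelly bet for $\pi$, and let $u_k=w'_k/w_k\le H/w_k$. By (2), $\Delta_\pi(b)\le\sum B_k$, where $B_k=\pi_k\log u_k-p_k(u_k-1)$.

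If $\pi_k=0$, then $B_k\le p_k$. Otherwise, maximizing over $u_k$ gives $B_k\le\pi_k\log(\pi_k/p_k)-\pi_k+p_k$. When $\pi_k\le4p_k$, this is at most $(\pi_k-p_k)^2/p_k\le9(\sqrt{\pi_k}-\sqrt{p_k})^2$. When $\pi_k>4p_k$, use $B_k\le\pi_kL_k+p_k$ and $\pi_k\le4(\sqrt{\pi_k}-\sqrt{p_k})^2$. □

We also use the following bounds on $Y_k=\sqrt N\,|\sqrt{\pi_k}-\sqrt{\hat\pi_k}|$:
$$\mathbf EY_k^2\le1,\qquad\mathbf EY_k^4\le4.\tag{6}$$
For $\pi_k>0$ we have $Y_k^2\le N(\hat\pi_k-\pi_k)^2/\pi_k$, which gives the first bound. It gives the second when $N\pi_k\ge1$, since the binomial fourth central moment is at most $3(N\pi_k)^2+N\pi_k$. When $N\pi_k<1$, use $Y_k^2\le N|\hat\pi_k-\pi_k|$.

## 7 Supplementary Material: Proof of theorems in section 2

**Proof of Theorem 1.** Let $\zeta=z/\sqrt N$. For $p$ in the box, $g_k=|\sqrt{p_k}-\sqrt{\hat\pi_k}|$ satisfies $g_k(\sqrt{p_k}+\sqrt{\hat\pi_k})\le\zeta\sqrt{\hat\pi_k}+\zeta^2$. Hence $g_k^2\le\zeta g_k+\zeta^2$, and
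$$|\sqrt{p_k}-\sqrt{\hat\pi_k}|\le2\zeta.\tag{7}$$
Let $p$ be least favorable. We bound $L_k$ in two cases.

First suppose $p_k=\hat\pi_k+\rho_k$. By Cauchy–Schwarz,
$$\pi_k\le(1+Y_k^2)(\hat\pi_k+1/N)\le(1+Y_k^2)p_k,$$
so $L_k\le Y_k^2$.

Now suppose $p_k<\hat\pi_k+\rho_k$. We claim that $w_k\ge1/(16K^3)$, and may assume $w_k<1/K$. Every $j$ with $w_j>w_k$ has $p_j=(\hat\pi_j-\rho_j)_+$, since otherwise moving mass from $j$ to $k$ would lower $G_p(b)$.

Choose $j$ with $p_j\ge1/K$. Then $w_j>w_k$ by (3), so $\hat\pi_j-p_j=\rho_j\ge\zeta/\sqrt K$. Every $i$ with $p_i>\hat\pi_i$ has $p_i\le w_i\le w_k$, so (7) gives $p_i-\hat\pi_i\le4\zeta\sqrt{w_k}$. The mass gained equals the mass lost. Hence $\zeta/\sqrt K\le4K\zeta\sqrt{w_k}$, which proves the claim.

In both cases $L_k\le Y_k^2+\log(16HK^3)$. By (7), $(\sqrt{\pi_k}-\sqrt{p_k})^2\le(Y_k+2z)^2/N$. Lemma 3 and (6) finish the proof. □

**Proof of Theorem 2.** Every $p\in\Pi_\epsilon$ has $\|p-\hat\pi\|_1\le1/N$. The ball contains $(1-\beta)\hat\pi+\beta e_k$ for each $k$, where $\beta=1/(2\kappa N)$. Since $G_{\hat\pi}(b)\ge G_{\Pi_\epsilon}(b)\ge0$, it follows that
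$$G_{\Pi_\epsilon}(b)\le G_{\hat\pi}(b)+\beta\log w_k.$$
The bet $b'=(1-1/N)b+e_n/N$ has $1/N\le w'\le H$, so
$$G_{\Pi_\epsilon}(b')\ge G_{\hat\pi}(b)-\frac2N-\frac{\log(NH)}{2N}.$$
Optimality of $b$ gives $-\log w_k\le\kappa(4+\log(NH))$. Also $\sum(\sqrt{\pi_k}-\sqrt{p_k})^2\le\frac2N(1+\sum Y_k^2)$. Apply Lemma 3 and (6). □

**Proof of Theorem 3.** In the norm case, let $v^\star$ be the unique maximizer of $v_0$ subject to $\|v\|\le1$ and $\mathbf 1^Tv=0$. It has a negative coordinate, and we label the horses so that $v_3^\star<0$.

Put $L=\log N$, and take $\pi_0=0$, $\pi_2=L/N$ and $\pi_3=1/N$, with the remaining mass on outcome 1. The event that $\hat\pi_3=0$ and $L/(2N)\le\hat\pi_2\le1/2$ has probability tending to $1/e$. If the theorem fails, then along a subsequence there are samples in this event and robust bets with regret $o(L/N)$. Radius zero puts everything on bet 3 and has infinite regret. So $\epsilon>0$, and hence $w>0$.

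*The form of the bet.* We have $w_0=b_4$, and $w_k=2-b_4-2b_k$ for $k\ge1$. Comparison with the bet $(0,1/L,1-1/L,0)$ gives
$$\Delta_\pi(b)\ge\sum_{k=1}^3\pi_k\log(2/w_k)-\frac{2+\log L}N.$$
Each summand is nonnegative. Hence $w_0=o(L/N)$, and $\log w_k=o(L)$ for $k\ge1$. Therefore
$$g:=\frac{\log w}{\log(1/w_0)}\longrightarrow-e_0.\tag{8}$$

*The adversary moves little mass.* The least favorable $p$ minimizes $g^Tp$ over the ball. Let $v=p-\hat\pi$ and $\theta=\min\{\epsilon/(2\kappa_2),1/2\}$. Then $\|v\|_1=O(\theta)$, and moving mass $\theta$ from outcome 1 to outcome 0 is feasible. By (8),
$$-v_0+o(\theta)=g^Tv\le-(1-o(1))\theta.$$
So $\theta/2\le p_0\le w_0$ for large $N$, and $\|v\|_1=o(L/N)$. In particular $p_0,p_1,p_2>0$.

*The adversary ignores outcome 3.* Suppose $p_3>0$ along a further subsequence. In the norm case, $p$ is then interior to the simplex, so $v/\epsilon$ minimizes $g^Tv'$ over all $v'$ with $\|v'\|\le1$ and $\mathbf 1^Tv'=0$. By (8), $v/\epsilon\to v^\star$. This contradicts $v_3>0$.

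In the transport case, an optimal plan sends mass $s>0$ from some $j\in\{1,2\}$ to outcome 3. Send $s/\kappa$ of it to outcome 0 instead, and leave the rest at $j$. The cost does not increase, while $g^Tp$ changes by $s(-1/\kappa+o(1))<0$. This is again a contradiction.

Thus $p$ has support $\{0,1,2\}$. On this support, bet 3 pays at least as much as each of bets 1 and 2, and sometimes more. Since $b$ is a Kelly bet for $p$, we get $b_1=b_2=0$. Then $w_3=w_0$, contradicting (8). □

**Proof of Theorem 4.** We use a leave-one-out argument with leverage scores, a method known from regression and exp-concave learning [18, 19]. Here the loss is unbounded, and the adversary's weights change when a draw is deleted.

Since $N=n\Lambda/\eta^3$ and $\Lambda\ge1$, we have $\log((N+1)H)/\lambda\le3\eta(1+\log(1/\eta))$. For small $\eta_0$, Lemma 2 therefore applies to samples of sizes $N$ and $N+1$.

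Take $N+1$ draws, with empirical distribution $\tilde\pi$ and penalized bet $b$. Let $b^{(t)}$ be the penalized bet after deleting draw $t$. In this proof we index $r$, $w$ and $\ell$ by draws. Since $G^\star(\pi)\le\mathbf EG^\star(\tilde\pi)$, exchangeability bounds the expected regret by
$$\mathbf E\,\Delta_{\tilde\pi}(b)+\frac1{N+1}\,\mathbf E\sum_t\log\big(w_t/w_t^{(t)}\big).\tag{9}$$
The first term is at most $C\eta^2$ by Lemma 2.

Let $h_t$ be the diagonal entries of the orthogonal projection onto the subspace $\{(r_s^Td/w_s)_s\mid d\in\mathbb R^n\}$ of $\mathbb R^{N+1}$. Then $\sum h_t\le n$, and $y_t^2\le h_t\|y\|_2^2$ for every $y$ in this subspace. Put $\omega_t=(\ell_t-1)^2+N^{-2}<1/2$. We will show that
$$\log\big(w_t/w_t^{(t)}\big)\le C(\lambda h_t+\omega_t).\tag{10}$$
By Lemma 2, the second term of (9) is then at most $C(\lambda n/N+\eta^2+N^{-2})$. This is $O(\eta^2)$, as required.

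To prove (10), fix $t$ and use primes for the sample with $t$ deleted. Put
$$x_s=\log(w'_s/w_s),\qquad y_s=e^{x_s}-1,\qquad Q=\sum_{s\ne t}x_s^2.$$
The vector $y$ lies in the subspace above. We may assume $y_t<0$.

Apply (2) to each bet against the other, and add. Since $\sum_s\ell_s=(N+1)(1-\nu)$ and $\sum_{s\ne t}\ell'_s=N(1-\nu')$, we get
$$\sum_{s\ne t}\big[\ell_s(e^{x_s}-1)+\ell'_s(e^{-x_s}-1)\big]\le2|y_t|+2N^{-2}.\tag{11}$$
All weights are at least $1/2$. The numbers $e^x-1-x$ and $e^{-x}-1+x$ are nonnegative, with sum at least $x^2$. So the left side of (11) is at least
$$Q/2+\sum_{s\ne t}(\ell_s-\ell'_s)x_s.$$

Next we bound the last sum. By (4), $x_s-g=\lambda(f'(\ell_s)-f'(\ell'_s))$ for $s\ne t$, where $g=\gamma'-\gamma$. Thus $(\ell_s-\ell'_s)(x_s-g)\ge0$. This remains true when $g$ is replaced by the nearest point of $[-\sqrt Q,\sqrt Q]$, because that interval contains all these $x_s$. Hence
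$$\sum_{s\ne t}(\ell_s-\ell'_s)x_s\ge-|\theta|\sqrt Q\ge-Q/4-\theta^2,$$
where
$$\theta=\sum_{s\ne t}(\ell_s-\ell'_s)=1-\ell_t-(N+1)\nu+N\nu'.$$
Since $\theta^2\le2\omega_t$, (11) gives $Q\le8|y_t|+16\omega_t\le16$.

It follows that $|y_s|\le C|x_s|$ for $s\ne t$. Also $y_t^2\le|y_t|$. Therefore
$$y_t^2\le h_t\|y\|_2^2\le Ch_t(|y_t|+\omega_t),\qquad\text{so}\quad |y_t|\le\max\{2Ch_t,\omega_t\}.$$
If $|y_t|\le1/2$, then $-x_t\le2|y_t|$, and (10) follows. Otherwise $h_t\ge1/(4C)$, and (10) follows from $-x_t\le\log(H/w_t')=O(\lambda)$, which holds by Lemma 2. □

**Proof of Theorem 5.** Let $m=n-3\ge n/4$. Take $q_1=1/2-1/H$ and $q_2=1/H$, and add $m$ rare horses with $q_k=1/(2m)$. Give each rare horse probability $\tau$, for any $\tau\in[1/(2N),1/N]$. Split the remaining probability equally between horses 1 and 2.

The number of unseen rare horses has mean at least $m/4$ and is at most $m$. So it is at least $m/8$ with probability at least $1/7$. By Chebyshev's inequality, $|\hat\pi_i-\pi_i|\le3/\sqrt N$ for $i=1,2$, except with probability at most $1/18$. We work on the intersection of these events, which has probability at least $1/12$.

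On this event $\hat\pi_1,\hat\pi_2\in[0.46,0.54]$, if $\eta_0$ is small. The true probability $M$ of the unseen horses satisfies $n/(64N)\le M\le n/N$. Since $\Lambda\le2\log H$,
$$M\log H\ge\eta^3/128,\qquad M\le\eta^3.\tag{12}$$

For any robust bet, (1) gives $w_k=p_k/q_k$ and $\Delta_\pi(b)=\mathrm{KL}(\pi\|p)$. If $\epsilon=0$ or $a=\infty$, then $p$ vanishes on unseen horses and the regret is infinite.

Otherwise let $\delta=\max_{i=1,2}|\ell_i-1|$, and suppose $\delta\le\delta_0$. Then $p_2/p_1\ge2/3$, so $w_2/w_1\ge(H-2)/3\ge\sqrt H$. By (4),
$$\tfrac12\log H\le\lambda\big(f'(\ell_1)-f'(\ell_2)\big)\le4\lambda\delta.$$
Also $w_1\le3$, so $\gamma\le\log3+a\lambda/2$, and (5) gives $\nu\le3e^{-a\lambda/2}$. Grouping the outcomes into seen and unseen, the log-sum inequality gives $\mathrm{KL}(\pi\|p)\ge M\log(M/\nu)-M$. Hence
$$\Delta_\pi(b)\ge\frac{aM\log H}{16\,\delta}-M\log\frac{3e}M\qquad\text{whenever }\delta\le\delta_0.\tag{13}$$

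Now either $\Delta_\pi(b)>\eta^2$, or Pinsker's inequality gives $|p_i-\pi_i|\le\eta$. In the second case $\delta\le9\eta\le\delta_0$, because $N^{-1/2}\le\eta$. Then (12) and (13) give
$$\Delta_\pi(b)\ge c\eta^2-\eta^3\log(3e/\eta^3)\ge c\eta^2/2$$
for small $\eta_0$. Neither bound depends on the radius. □

## 8 Supplementary Material: Proof of theorems in section 3

**Proof of Theorem 6.** Under the conditioning, the draws are independent with law $\bar\pi$. It therefore suffices to treat deterministic sequences $\hat\pi$ with support $A$ and $\hat\pi-\bar\pi=O(N^{-1/2})$.

The bet $\bar b$ is the only Kelly bet for $\bar\pi$. Indeed, strict concavity fixes the wealth vector on $A$, condition 1 confines the support to $I$, and condition 2 then fixes the bet.

We have $G^\star(\pi)=G^\star(\bar\pi)+O((\log N)/N)$. The upper bound uses $w\le H$, and the lower bound uses $\bar b$ mixed with a fraction $1/N$ of cash. So, uniformly in $b$,
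$$\Delta_\pi(b)=\Big(1-\frac tN\Big)\Delta_{\bar\pi}(b)+\frac tN\sum_k\xi_k\log\frac H{w_k}+O\Big(\frac{\log N}N\Big).\tag{14}$$

*An expansion.* Consider penalized bets, or robust bets of positive radius, with $b\to\bar b$ and $p\to\bar\pi$. We claim that
$$\Delta_\pi(b)=(1+o(1))F(\lambda),\qquad F(\lambda)=\frac{\sigma^2}{2\lambda^2}+aM\lambda.\tag{15}$$
The minimum of $F$ is $\frac32(a\sigma M)^{2/3}$, attained at $\lambda^\star=(\sigma^2/(aM))^{1/3}$.

By the equality case of (2), constants are orthogonal to $\mathcal T$. Since $\sigma>0$, the vector $\log\bar w$ is not constant on $A$. As $\ell_k\to1$, (4) forces $\lambda\to\infty$ and $\gamma=o(\lambda)$. By (5), $\nu\le e^{-(a-o(1))\lambda}$. By (4), eventually $p_k=0$ outside $A\cup Z$. Taking differences in (4), and using $\sum\hat\pi_k\ell_k=1-\nu$, we get
$$\ell_k-1=-\frac{\log\bar w_k-G^\star(\bar\pi)+o(1)}\lambda,\qquad k\in A.\tag{16}$$

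Let $\beta=\sum_{i\notin I}b_i$. If $i\notin I$ and $b_i>0$, then $\sum_kp_kR_{ik}/w_k=1$. By condition 1, the terms with $k\in A$ contribute at most $1-c$, for a fixed $c>0$. Multiplying by $b_i$ and summing over $i\notin I$ gives
$$c\beta\le\nu.\tag{17}$$
The bets in $I$ pay nothing on $Z$. So for $k\in Z$ we have $e^{\gamma-a\lambda}\le w_k\le H\beta$, and hence $\log w_k=-(a+o(1))\lambda$. The middle term of (14) is therefore $(1+o(1))aM\lambda$.

On $A$, put $u=w/\bar w-1$ and $v=p/\bar\pi-1$. Both tend to zero, and $u=Pu+O(\beta)$. The equality case of (2) for the bets in $I$ says that $P[(1+v)/(1+u)]=0$. Thus $u=Pv+o(\|u\|)+O(\beta)$. Since $v=\ell-1+O(N^{-1/2})$, (16) gives
$$\|u\|=(\sigma+o(1))/\lambda+O(N^{-1/2}).$$
The mean of $u$ under $\bar\pi$ is $O(\beta)$, so
$$\Delta_{\bar\pi}(b)=-\sum_{k\in A}\bar\pi_k\log(1+u_k)=(\tfrac12+o(1))\|u\|^2+O(\beta).$$
Substituting in (14) gives (15), up to an error $O(N^{-1/2}/\lambda+(\log N)/N)$. This error is $o(F(\lambda))$, because $1/\lambda=O(\sqrt F)$ and $F\ge cN^{-2/3}$.

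*Upper bound.* Take the penalized bet with $\lambda=\lambda^\star$, which has order $N^{1/3}$. Lemma 2 gives $p\to\bar\pi$ and $\Delta_{\hat\pi}(b)\to0$. By uniqueness $b\to\bar b$, so (15) applies.

*Lower bound.* It suffices to consider subsequences of robust bets whose regret tends to zero. By (14) and uniqueness, $b\to\bar b$. If $\epsilon=0$, the argument for (17) gives $\beta=0$, and the regret is infinite. So eventually $\epsilon>0$.

Suppose $\epsilon$ stayed bounded away from zero along a subsequence. Then the balls would contain $(1-s)\hat\pi+se_k$, for a fixed $s>0$ and $k\in Z$. Since $w_k\to0$, this would give $G_{\Pi_\epsilon}(b)\to-\infty$, whereas cash guarantees zero. Thus $\epsilon\to0$, so $p\to\bar\pi$, and (15) applies again. □

**Proof of Theorem 7.** Here $D_f(p,\hat\pi)=2\sum(\sqrt{p_k}-\sqrt{\hat\pi_k})^2$. In the smaller ball, $|\sqrt{p_k}-\sqrt{\hat\pi_k}|\le z/(2\sqrt N)$, which implies $|p_k-\hat\pi_k|\le\rho_k$. The second inclusion follows from (7). By (6), $\mathbf ED_f(\pi,\hat\pi)\le2K/N$, and Markov's inequality gives the coverage.

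On the event used in Theorem 5, a radius of order $1/N$ forces $\delta=O(N^{-1/2})$. Then (13) gives regret at least $cN^{-1/2}$. The bound for the box is Theorem 1. □

**Proof of Theorem 8.** The shortfall is the sum of the expected regrets of the successive bets, and each is nonnegative. In the proof of Theorem 5, the single choice $\tau=1/T$ is admissible for every $N$ with $T/2\le N<T$. Each of these rounds contributes at least $cT^{-2/3}$, which gives the lower bound. The upper bounds follow by summing Theorems 4 and 1, since each initial round in cash costs at most $\log H$. □

## References

[1] J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

[2] Q. Sun and S. Boyd. Distributional robust Kelly strategy: optimal strategy under uncertainty in the long-run. arXiv:1812.10371.

[3] J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.

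[4] J. Gotoh, M. J. Kim and A. Lim. Calibration of distributionally robust empirical optimization models. arXiv:1711.06565.

[5] H. Lam. On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. arXiv:2105.13419.

[6] B. Van Parys, P. Mohajerin Esfahani and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Science*, 2021.

[7] G. Bayraksan and D. Love. Data-driven stochastic programming using phi-divergences. *INFORMS TutORials in Operations Research*, 2015.

[8] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 2004.

[9] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

[10] Z. Shang. Instance-specific sharp convergence rate of the add-λ estimator via feature space decomposition. arXiv:2611.01828.

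[11] P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.

[12] M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

[13] K. Kurihara, Y. Yamakawa and Y. Izunaga. A unifying view of distributionally robust optimization for probability smoothing via maximum entropy. arXiv:2610.25684.

[14] C.-H. Hsieh, B. R. Barmish and J. Gubner. Kelly betting can be too conservative. arXiv:1710.01786.

[15] J. Y.-M. Li. Wasserstein-Kelly portfolios: a robust data-driven solution to optimize portfolio growth. arXiv:2302.13979.

[16] T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

[17] A. Barron and T. Cover. A bound on the financial value of information. *IEEE Transactions on Information Theory*, 1988.

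[18] J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.

[19] T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.
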